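\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{Wasserstein Parallel Transport at the Optimal Geometric Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel transport in Wasserstein space carries the dynamics of one probability distribution over to another. Its cost is governed by the number of weighted Helmholtz projections that must be computed. With $N$ projections, the fanning scheme of Saidi, Mena, Wasserman and Gunsilius has error $O(N^{-1})$ along strongly regular geodesics. We show that geometric convergence is possible with no further regularity of the measures, and we identify the optimal rate. On $\R^d$, if the Jacobian of the Brenier map has condition number $\kappa$, a three-term recurrence that projects only at the source measure has error $O\big(N^{-1/2}(\frac{\kappa-1}{\kappa+1})^N\big)$, uniformly in the dimension. Restarting it along the geodesic reaches a small error $\varepsilon$ with $O(\log\kappa\,\log(1/\varepsilon))$ projections when $\kappa\ge2$. We prove matching lower bounds for both results in a linear span model that contains the fanning scheme. On compact manifolds we obtain every algebraic order, and a geometric rate when the metric is analytic. Finally, for any absolutely continuous source and any target in $\cP_2(\R^d)$, we approximate the transport of Lipschitz gradient fields with weak error $O(e^{-c\sqrt N})$, with no regularity assumption on the geodesic.
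\end{abstract}

\tableofcontents

\section{Introduction}

When a population is modeled by a probability measure, its instantaneous trend is a tangent vector to Wasserstein space. Asking how a second population would move under the same trend means moving that vector to a new base point. \citet{saidi2026a} proposed to do this by parallel transport along the optimal transport geodesic, and built on it a distributional version of Difference-in-Differences. Each prediction in their framework requires a parallel transport, so it is natural to ask how cheaply one can be computed.

Their main theorem gives a first answer. The geodesic is cut into $N$ pieces. On each piece the vector field is moved along the transport rays and then projected onto the gradient fields of the next measure. If the velocity of the geodesic is uniformly Lipschitz in space, the error is $O(N^{-1})$. The proof rests on estimates of \citet{ambrosio2008} and \citet{gigli2012}, and the scheme has since been applied to Hellinger--Kantorovich geometry \citep{saidi2026b}. To our knowledge this is the best available guarantee. It is an expensive one: each projection is an elliptic problem or a kernel regression, and accuracy $\varepsilon$ takes about $1/\varepsilon$ of them, all at different measures.

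Our main contribution reduces this count to order $\log(1/\varepsilon)$ and shows that the result is optimal. On $\R^d$ we represent parallel transport by a power series that converges along the whole geodesic. Each coefficient costs one projection at the source measure. If the eigenvalues of the Jacobian of the Brenier map lie in $[\alpha,\beta]$ and $\kappa=\beta/\alpha$, then $N$ projections give relative error at most
\[
(\kappa-1)\,\min\Big\{\sqrt{3/2},\ \frac{A}{\sqrt N}\Big\}\Big(\frac{\kappa-1}{\kappa+1}\Big)^N,
\]
where $A$ is an absolute constant. Among schemes that project at the source, neither the base nor the factor $N^{-1/2}$ can be improved. If projections are allowed anywhere on the geodesic, the optimal count is of order $\log\kappa\,\log(1/\varepsilon)$. The main difficulty in the upper bound is that the projection does not commute with multiplication by the Jacobian, so the problem does not reduce to scalar approximation. We use two discrete energy inequalities and a M\"obius symmetry instead. We also improve the $O(N^{-1})$ rate in its original setting of compact manifolds, and we obtain a rate along geodesics that are not regular.

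Faster schemes are known in finite dimensions. The original fanning scheme \citep{louis2018} has order one, and ladder schemes reach order two \citep{guigui2022}. \citet{harland2022} gives methods up to order four for subbundles of finite rank. Closest in rate is \citet{zhang2026}, who obtains spectral accuracy for analytic families of finite-rank projectors. The last two works assume regularity of the family of subspaces and use a full basis of the subspace at each node. In our problem the subspaces are infinite-dimensional, a projection is applied to a single vector, and regularity in time has to be deduced from a velocity that is only Lipschitz.

Several of our tools come from other areas. Computing Lagrangian Taylor coefficients by one Helmholtz decomposition each is the idea of the Cauchy--Lagrangian method for the Euler equations \citep{zheligovsky2014}. Expanding about a fixed projection after a fractional linear change of variable is familiar from the theory of composites \citep{eyre1999}. Our lower bounds are stated in a span model like that of first-order optimization \citep{nesterov2004}, and one of them discretizes the argument of \citet{newman1964} on rational approximation. The equation $w'=P'w$ for parallel fields goes back to \citet{kato1950}.

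Section~\ref{sec:background} fixes the setting and the cost model. Section~\ref{sec:main} contains the series, the algorithms and the lower bounds. Section~\ref{sec:rough} removes the regularity assumption. The energy estimates are proved in Appendix~\ref{app:energy}, and the other proofs are in Appendix~\ref{app:proofs}.

\section{Setup and Background}\label{sec:background}

Throughout, $M$ is either $\R^d$ or a smooth compact connected Riemannian manifold without boundary. We refer to \citet{villani2009} for optimal transport and to \citet{gigli2012} for the second-order geometry of $\cP_2(M)$.

\subsection{Strongly Regular Geodesics}

\noindent\textbf{The Tangent Space.} For $\mu\in\cP_2(M)$, the space $T_\mu\cP_2(M)$ is the closure of $\{\nabla f:f\in C_c^\infty(M)\}$ in $L^2(\mu)$. The orthogonal projection $\Pi_\mu$ onto it is the \emph{weighted Helmholtz projection}. We consider geodesics $\nu_t=(F_t)_\#\nu$ from $\nu$ to $\mu=\nu_1$. Here $F_t=\exp(tu)$, the map $T=F_1$ is optimal, and the rays $t\mapsto F_t(x)$ are minimizing.

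\begin{defn}[Strong Regularity, \citet{gigli2012,saidi2026a}]\label{def:regular}
The geodesic is \emph{strongly regular with constant $L$} if there are $L$-Lipschitz vector fields $b_t$ on $M$ such that $\partial_tF_t=b_t\circ F_t$ holds $\nu$-a.e., for every $t\in[0,1]$.
\end{defn}

By the Arzel\`a--Ascoli theorem it is equivalent to ask this for almost every $t$. The definition gives
\begin{equation}\label{eq:flow}
F_t=\exp\big((t-s)b_s\big)\circ F_s\qquad\nu\text{-a.e., for all }s,t\in[0,1].
\end{equation}
In particular $F_s$ has a Lipschitz left inverse on a set of full measure. Hence $\nu_s$ is absolutely continuous whenever $\nu$ is.

\medskip
\noindent\textbf{Lagrangian Coordinates.} By \eqref{eq:flow}, parallel transport in $M$ along the rays identifies the vector fields in $L^2(\nu_t)$ unitarily with those in $\cH\triangleq L^2(\nu)$. On $\R^d$ the identification is $f\mapsto f\circ F_t$. We always work in $\cH$. We write $V_t\subset\cH$ for the image of $T_{\nu_t}\cP_2(M)$, $P_t$ for the orthogonal projection onto $V_t$, and $Q_t=I-P_t$. Applying $P_t$ is the same as applying $\Pi_{\nu_t}$.

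\subsection{Parallel Transport and the Fanning Scheme}

An absolutely continuous curve $w:[0,1]\to\cH$ is \emph{parallel} if
\begin{equation}\label{eq:parallel}
w(t)\in V_t\ \text{ for all }t,\qquad w'(t)\in V_t^\perp\ \text{ for a.e. }t.
\end{equation}
Parallel fields have constant norm, so they are determined by their value at one time.

\begin{thm}[\citet{ambrosio2008,gigli2012}]
Along a strongly regular geodesic, every element of $V_s$ is the value at time $s$ of a parallel field. The maps $\PT_{s\to t}:w(s)\mapsto w(t)$ are unitary from $V_s$ onto $V_t$.
\end{thm}

We write $\PT_{\nu\to\mu}=\PT_{0\to1}$. On $\R^d$ the fanning scheme returns $P_1P_{1-1/N}\cdots P_{1/N}v$. On a manifold it also replaces transport along the rays by a Jacobi field approximation. The main theorem of \citet{saidi2026a} bounds its error by $O(N^{-1})$ along strongly regular geodesics.

\medskip
\noindent\textbf{The Cost Model.} We count applications of some $\Pi_{\nu_t}$ to one vector field. As in \citet{saidi2026a}, the geodesic is given and arithmetic is exact. Operations that act separately on each ray, such as Jacobi fields, parallel transport in $M$ and linear combinations, are taken to be exact and are not counted.

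\section{Parallel Transport with Few Projections}\label{sec:main}

We first treat $M=\R^d$, where the answer is sharp. We then turn to manifolds, and end with the lower bounds.

\subsection{Exact Parallel Transport via a Three-Term Recurrence}\label{sec:series}

Here and in Section~\ref{sec:approx}, $M=\R^d$, the geodesic is strongly regular with constant $L$, and $\nu$ is absolutely continuous, as it is in the algorithm of \citet{saidi2026a}. The Brenier map $T=\mathrm{id}+b_0$ is then Lipschitz, so $B\triangleq\nabla T$ exists $\nu$-a.e. Matrix fields act on $\cH$ by multiplication.

\begin{prop}[Tangent Spaces along a Euclidean Geodesic]\label{prop:flat}
The matrix $B$ is symmetric with $(1+L)^{-1}I\preceq B\preceq(1+L)I$, $\nu$-a.e. Moreover,
\[
V_t=A_t^{-1}V_0\quad\text{and}\quad V_t^\perp=A_tV_0^\perp,\qquad\text{where }A_t\triangleq(1-t)I+tB.
\]
\end{prop}

The proof is in Appendix~\ref{pf:flat}. Fix $0<\alpha<\beta$ with $\alpha I\preceq B\preceq\beta I$, and put
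\[
\kappa=\frac\beta\alpha,\qquad\rho=\frac{\kappa-1}{\kappa+1},\qquad C=\frac{2B-(\alpha+\beta)I}{\beta-\alpha},\qquad z(t)=\frac{t(\beta-\alpha)}{2(1-t)+t(\alpha+\beta)}.
\]
We call $\kappa$ the \emph{condition number}. For $L>0$ one can always take $\kappa=(1+L)^2$. We have $\|C\|\le1$, the matrix $A_t$ is a positive multiple of $I+z(t)C$, and $z(t)$ increases from $0$ to $\rho$. Given $v\in V_0$, set $w_0=v$, $q_0=0$ and, for $k\ge0$,
\begin{equation}\label{eq:rec}
q_{k+1}=-\frac1{k+2}\,Q_0\,C\,(w_k+kq_k),\qquad w_{k+1}=(k+2)q_{k+1}+kCq_k .
\end{equation}

\begin{thm}[Series Representation]\label{thm:series}
For every $v\in T_\nu\cP_2(\R^d)$ and $t\in[0,1]$,
\[
\PT_{0\to t}v=\sum_{k\ge0}z(t)^kw_k,\qquad\text{and}\qquad\|w_k\|\le\min\Big\{\sqrt{3/2},\ \frac A{\sqrt k}\Big\}\|v\|\quad(k\ge1),
\]
where $A$ is an absolute constant.
\end{thm}

This follows from Proposition~\ref{prop:flat} and Theorem~\ref{thm:abstract}, because \eqref{eq:parallel} is invariant under a change of parameter. No bound on the densities is used, and $v$ need only be square integrable.

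\subsubsection{Example: Gaussian Measures}\label{sec:gauss}

Let $d\ge2$, $\nu=\mathcal N(0,I)$ and $\mu=\mathcal N(0,B^2)$ with $B=\operatorname{diag}(1+\rho,1-\rho,1,\dots,1)$. The Brenier map is $x\mapsto Bx$, and the geodesic is strongly regular with condition number $\kappa$. Let $h_j$ be the orthonormal Hermite polynomials, so that $h_j'=\sqrt j\,h_{j-1}$ and $xh_{j-1}-h_{j-1}'=\sqrt j\,h_j$. For $j,l\ge1$, let $E_{jl}\subset\cH$ be the plane with orthonormal basis
\[
h_{j-1}(x_1)h_l(x_2)\,e_1,\qquad h_j(x_1)h_{l-1}(x_2)\,e_2 .
\]
These planes are mutually orthogonal, and $A_t$ acts on each as $\operatorname{diag}(1+t\rho,1-t\rho)$. The \emph{angle} of $E_{jl}$ is the $\theta\in(0,\pi/2)$ with $\cos^2\theta=j/(j+l)$. Such angles are dense.

The vector $\xi=(\cos\theta,\sin\theta)\in E_{jl}$ is a multiple of $\nabla(h_j(x_1)h_l(x_2))$, so it lies in $V_0$. Gaussian integration by parts shows that $(-\sin\theta,\cos\theta)\in V_0^\perp$. By Proposition~\ref{prop:flat}, $P_t$ therefore acts on $E_{jl}$ as the projection onto the line through $A_t^{-1}\xi$. The unit vector on this line satisfies \eqref{eq:parallel}, so
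\begin{equation}\label{eq:gauss}
\PT_{\nu\to\mu}\xi=\tau(\theta)\triangleq\frac{\big((1-\rho)\cos\theta,\ (1+\rho)\sin\theta\big)}{s(\theta)},\qquad s(\theta)\triangleq\sqrt{1+\rho^2-2\rho\cos2\theta}.
\end{equation}

This example shows that the fanning scheme really has order one. If the line turns by $\Delta_i$ in step $i$, the scheme returns $\tau(\theta)\prod_i\cos\Delta_i$. Since $\cos\Delta_i\le e^{-\Delta_i^2/2}$, its error is at least $1-e^{-\Theta^2/(2N)}$, where $\Theta>0$ is the angle between $\xi$ and $\tau(\theta)$. A better rate needs a different algorithm.

\subsection{Approximation via Truncation and Restarting}\label{sec:approx}

Algorithm~\ref{alg:series} truncates the series. Its last term is modified so that the output is exactly tangent at $\mu$, although $\Pi_\mu$ is never used.

\begin{algorithm}[h]
\caption{Parallel transport by projections at the source}\label{alg:series}
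\begin{algorithmic}[1]
\Require Brenier map $T$, bounds $\alpha I\preceq\nabla T\preceq\beta I$, vector $v\in T_\nu\cP_2(\R^d)$, budget $N\ge1$.
\State Form $C$ and $\rho$. Set $w_0=v$ and $q_0=0$.
\For{$k=0$ to $N-1$}
\State $y=C(w_k+kq_k)$ and $q_{k+1}=(\Pi_\nu y-y)/(k+2)$. \Comment{one projection}
\State $w_{k+1}=(k+2)q_{k+1}+kCq_k$.
\EndFor
\State \Return $\hat v_N=\big(\sum_{k<N}\rho^kw_k+\rho^N(I+\rho C)^{-1}w_N\big)\circ T^{-1}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Geometric Approximation of $\cP_2(\R^d)$ Parallel Transport]\label{thm:main}
Let $\nu$ be absolutely continuous and joined to $\mu$ by a strongly regular geodesic with condition number $\kappa$. The output of Algorithm~\ref{alg:series} lies in $T_\mu\cP_2(\R^d)$ and satisfies
\[
\|\hat v_N-\PT_{\nu\to\mu}v\|_{L^2(\mu)}\le(\kappa-1)\min\Big\{\sqrt{3/2},\ \frac A{\sqrt N}\Big\}\Big(\frac{\kappa-1}{\kappa+1}\Big)^N\|v\|_{L^2(\nu)} .
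\]
\end{thm}

For $\kappa=2$, thirteen projections give relative error below $10^{-6}$ in every dimension. They all use the same operator $\Pi_\nu$, so a direct solver needs only one factorization. For large $\kappa$ it is better to restart the series at a few intermediate measures.

\begin{cor}[Restarting]\label{cor:restart}
In the same setting, let $\varepsilon\in(0,1)$ and $m=\lceil\log_2\kappa\rceil$. Running Algorithm~\ref{alg:series} successively on $m$ suitable segments of the geodesic gives error at most $\varepsilon\|v\|_{L^2(\nu)}$ with
\[
m\,\lceil\log_3(3m/\varepsilon)\rceil\quad\text{projections in total.}
\]
\end{cor}

Both statements are proved in Appendix~\ref{pf:main}.

\subsection{Approximation on Manifolds via Jacobi Fields}

Now let $M$ be general and let $\nu\in\cP_2(M)$ be arbitrary. The role of $A_t$ is taken by the Jacobi fields of the transport rays. Given a field $H_s$ of endomorphisms of $TM$, consider the Jacobi field along $h\mapsto\exp_y(hb_s(y))$ with initial value $\xi$ and initial derivative $H_s(y)\xi$. Let $J_s(h)(y)\xi$ be its value at time $h$, parallel transported back to $y$. We view $J_s(h)$ as a multiplication operator on $\cH$.

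\begin{lemma}[Time Regularity of Parallel Fields]\label{lem:time}
Consider a strongly regular geodesic with constant $L$. There are constants $h_0\in(0,1]$ and $\Lambda_1,\Lambda_2,\dots$, depending only on $M$ and $L$, with the following properties.
\begin{enumerate}
\item[(a)] For each $s$ there is $H_s\in L^\infty(\nu_s)$ such that $V_{s+h}=J_s(h)^{-\top}V_s$ whenever $|h|\le h_0$ and $s+h\in[0,1]$. If $\nu$ is absolutely continuous, one can take $H_s=\nabla b_s$.
\item[(b)] Every parallel field is smooth in $t$, with $\|w^{(k)}(t)\|\le k!\,\Lambda_p\|w(0)\|$ for $k\le p+1$.
\item[(c)] If $M$ and its metric are real analytic, one can take $\Lambda_p=Kh_0^{-(p+1)}$ with $K=K(M,L)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{pf:time}. Fix $s$, and let $w_k$, $J_k$ and $\tilde J_k$ be the Taylor coefficients at $h=0$ of $w(s+h)$, $J_s(h)$ and $J_s(h)^{-1}$. By part (a), condition \eqref{eq:parallel} reads $Q_sJ_s(h)^\top w(s+h)=0$ and $P_sJ_s(h)^{-1}w'(s+h)=0$. Comparing coefficients gives the \emph{Jacobi rule}
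\begin{equation}\label{eq:jacobi}
w_k=-\sum_{j<k}\Big(Q_sJ_{k-j}^\top+\frac jkP_s\tilde J_{k-j}\Big)w_j .
\end{equation}
When $H_s$ is not available, we use instead the \emph{difference rule}
\begin{equation}\label{eq:diff}
\hat w_k=-\sum_{j<k}\delta_k^{\,j-k}\Big(Q_{s+\delta_k}+\frac jkP_{s+\delta_k}\Big)\hat w_j,\qquad\hat w_0=w_0,\quad\delta_k=\eta^{3^{p-k}},\quad\eta=(3m)^{-(p+1)},
\end{equation}
where $m$ is the number of steps and $p$ is the order. Each rule has the form $Qa+Pc=a+P(c-a)$, so it costs one projection per coefficient. The use of nearly coincident nodes follows the limiting Runge--Kutta formulas surveyed by \citet{ono1993}. Rule \eqref{eq:diff} is badly conditioned in floating point. We include it to show that the improved rate does not depend on access to $\nabla b_s$.

\begin{algorithm}[h]
\caption{Parallel transport of order $p$ on $\cP_2(M)$}\label{alg:taylor}
\begin{algorithmic}[1]
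\Require Strongly regular geodesic, vector $v\in T_\nu\cP_2(M)$, integers $m,p\ge1$.
\State $\hat v=v$.
\For{$s=0,1/m,\dots,(m-1)/m$}
\State From $w_0=\hat v$, compute coefficients $w_1,\dots,w_p$ by \eqref{eq:jacobi} or \eqref{eq:diff}. \Comment{$p$ projections}
\State $\hat v=P_{s+1/m}\sum_{k\le p}m^{-k}w_k$. \Comment{one projection}
\EndFor
\State \Return $\hat v\in T_\mu\cP_2(M)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Approximation of $\cP_2(M)$ Parallel Transport]\label{thm:manifold}
Let $\nu,\mu\in\cP_2(M)$ be joined by a strongly regular geodesic with constant $L$. Let $\hat v$ be the output of Algorithm~\ref{alg:taylor} with either rule, and let $N=m(p+1)$ be the number of projections. For every $p$ there is $c_p=c_p(M,L)$ such that, for all $m$,
\[
\|\hat v-\PT_{\nu\to\mu}v\|_{L^2(\mu)}\le c_pN^{-p}\|v\|_{L^2(\nu)} .
\]
If $M$ and its metric are real analytic, there are $m$ and $K'$, depending only on $M$ and $L$, such that for all $p$
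\[
\|\hat v-\PT_{\nu\to\mu}v\|_{L^2(\mu)}\le K'\,2^{-N/m}\|v\|_{L^2(\nu)} .
\]
\end{thm}

The proof is in Appendix~\ref{pf:manifold}. The first bound has the same hypotheses as the $O(N^{-1})$ theorem. The second covers $\R^d$, flat tori, round spheres and all compact symmetric spaces.

\subsection{Lower Bounds}

We return to $\R^d$ and describe the class of algorithms within which our rates are optimal.

\begin{defn}[Projection Schemes]\label{def:scheme}
Given $v\in V_0$ and $t_1,\dots,t_N\in[0,1]$, let $\chi$ range over bounded Borel functions on $\R$ and set
\[
\cK_0=\{\chi(B)v\},\qquad\cK_k=\cK_{k-1}+\operatorname{span}\{\chi(B)P_{t_k}f:f\in\cK_{k-1}\}.
\]
A \emph{projection scheme with $N$ rounds} is any procedure whose output lies in $\cK_N$ for some $t_1,\dots,t_N$. It is a \emph{source scheme} if all $t_k=0$.
\end{defn}

The times and coefficients may depend arbitrarily on $\nu$, $\mu$ and $v$, and one round may project many vectors at once. The class contains the fanning scheme, its renormalized and extrapolated versions, and the algorithms above.

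\begin{thm}[Lower Bounds]\label{thm:lower}
Let $d\ge2$, $\kappa>1$ and $N\ge1$, and consider the Gaussian geodesic of Section~\ref{sec:gauss}.
\begin{enumerate}
\item[(a)] There is a polynomial gradient field of norm one on which every source scheme with $N$ rounds has error at least
\[
\frac{\sqrt{1-\rho^2}}{3\sqrt{N+1}}\;\rho^{N+1}.
\]
\item[(b)] There is a polynomial gradient field of norm one on which every projection scheme with $N$ rounds has error at least
\[
\frac12\exp\Big(-\frac{4\pi^2(N+1)}{\log\kappa}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{pf:lower}. Together with Theorem~\ref{thm:main} and Corollary~\ref{cor:restart}, it gives the following.

\begin{cor}[Optimal Rates]
Let $d\ge2$, and take the worst case over unit tangent vectors and over geodesics as in Theorem~\ref{thm:main} with condition number $\kappa$.
\begin{enumerate}
\item[(a)] The smallest error of a source scheme with $N$ projections is $N^{-1/2}\rho^N$, up to factors depending only on $\kappa$.
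\item[(b)] If $\kappa\ge2$ and $\varepsilon\le\min\{1/4,1/\log_2\kappa\}$, the least number $N\ge1$ of projections with which a projection scheme reaches error $\varepsilon$ is $\log\kappa\,\log(1/\varepsilon)$, up to absolute constant factors.
\end{enumerate}
\end{cor}

\section{Parallel Transport without Regularity}\label{sec:rough}

Brenier maps can be discontinuous even between smooth densities on nonconvex domains, so strong regularity is a real restriction. In this section $\nu\in\cP_2(\R^d)$ is absolutely continuous and $\mu\in\cP_2(\R^d)$ is arbitrary.

The geodesic is still strongly regular on compact subintervals of $(0,1)$. It is known that vectors can be transported out of an endpoint, while transport into an endpoint can fail \citep{ambrosio2008,gigli2012}; see \citet{lott2017} for a related weak formulation. We use the following form of this construction. A Lipschitz gradient field $v$ on $\R^d$ is tangent at every measure in $\cP_2(\R^d)$. For such fields $v$ and $g$, set
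\[
\mathcal I_0v=\lim_{s\downarrow0}\PT_{s\to1/2}v,\qquad\mathcal I_1g=\lim_{t\uparrow1}\PT_{t\to1/2}g,\qquad|v|_*=\|v\|_{L^2(\nu)}+W_2(\nu,\mu)\Lip(v).
\]
We check in Appendix~\ref{pf:rough} that these limits exist and extend to isometric embeddings of $T_\nu\cP_2(\R^d)$ and $T_\mu\cP_2(\R^d)$ into $T_{\nu_{1/2}}\cP_2(\R^d)$. We define
\[
\PT_{\nu\to\mu}\triangleq\mathcal I_1^*\,\mathcal I_0 .
\]
This is a contraction, and it is the usual parallel transport when the geodesic is strongly regular.

\begin{thm}[Approximation along Arbitrary Geodesics]\label{thm:rough}
Let $v$ be a Lipschitz gradient field and let $\varepsilon\in(0,1/2)$.
\begin{enumerate}
\item[(a)] With $O(\log^2(1/\varepsilon))$ projections, where the constant is absolute, one can compute $\hat v\in T_\mu\cP_2(\R^d)$ such that
\[
\big|\langle\hat v-\PT_{\nu\to\mu}v,\,g\rangle_{L^2(\mu)}\big|\le4\varepsilon\,|v|_*|g|_*\qquad\text{for every Lipschitz gradient field }g.
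\]
\item[(b)] Suppose that $|T(x)-T(y)|\ge a|x-y|$ on a set of full $\nu$-measure, for some $a>0$. Then $O(\log^2(1/\varepsilon))$ projections, with a constant depending only on $a$, give $\|\hat v-\PT_{\nu\to\mu}v\|_{L^2(\mu)}\le2\varepsilon|v|_*$.
\end{enumerate}
\end{thm}

In terms of the budget $N$, both errors are $O(e^{-c\sqrt N})$, and part (b) still allows $T$ to be discontinuous. The proof, in Appendix~\ref{pf:rough}, trims the ends of the geodesic. This is affordable because the cost in Corollary~\ref{cor:restart} grows so slowly with $\kappa$.

\section{Conclusion}

Strong regularity, previously known to give error $O(N^{-1})$, gives geometric convergence on $\R^d$ and on analytic manifolds, and every algebraic order on smooth manifolds. On $\R^d$ with $d\ge2$, our rates are optimal among projection schemes.

Some questions remain. The lower bounds concern the span model of Definition~\ref{def:scheme}, and say nothing about methods that diagonalize the projection or use closed forms. We do not know the optimal rate on non-analytic manifolds, or whether Theorem~\ref{thm:rough} is sharp. Finally, like the theorem they improve, our results are at the population level. The effect of estimating $T$, $\nabla T$ and $\Pi_\nu$ from samples is not addressed here.

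\appendix

\section{Energy Theory for the Recurrence}\label{app:energy}

The coefficient bounds use only Hilbert space structure. For a self-adjoint operator $G$ we write $G[f]=\langle Gf,f\rangle$. In this section $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

\begin{thm}[Coefficient Bounds]\label{thm:abstract}
Let $V$ be a closed subspace of a real Hilbert space, let $Q_0$ be the orthogonal projection onto $V^\perp$, and let $C$ be self-adjoint with $\|C\|\le1$. For $v\in V$, define $w_k$ and $q_k$ by \eqref{eq:rec}. Then
\[
\|w_k\|\le\min\big\{\sqrt{3/2},\ Ak^{-1/2}\big\}\|v\|\qquad(k\ge1)
\]
with an absolute constant $A$. Moreover, $w(z)=\sum_kz^kw_k$ is the unique parallel field with $w(0)=v$ for the family $V(z)=(I+zC)^{-1}V$, $z\in(-1,1)$.
\end{thm}

\begin{proof}
Put $D=I-C^2\succeq0$. All $q_k$ lie in $V^\perp$, and $w_k=(k+1)q_k+(k-1)Cq_{k-1}$ for $k\ge1$. Substituting this into \eqref{eq:rec} gives
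\begin{equation}\label{eq:weak}
\big\langle(k+2)q_{k+1}+(k-1)C^2q_{k-1},\,\xi\big\rangle+(2k+1)\langle Cq_k,\xi\rangle=0\qquad(k\ge1,\ \xi\in V^\perp).
\end{equation}

\noindent\textbf{Step 1: a decreasing energy.} Let $\Gamma_k=(k+1)(k+2)I+k(k-1)C^2$. For $k\ge1$ define
\begin{align}
\cE_k&\triangleq\|w_k\|^2+(k^2+1)\|Cq_k+q_{k-1}\|^2+(k+1)D[q_k]+(k-1)D[q_{k-1}]\label{eq:energy}\\
&=\Gamma_k[q_k]+\Gamma_{k-1}[q_{k-1}]+4k^2\langle Cq_k,q_{k-1}\rangle,\notag
\end{align}
where the second line follows by expanding the squares. Write $a=q_{k+1}$, $b=q_{k-1}$ and $\xi=(k+1)^2a-k^2b$. Then
\[
\cE_k-\cE_{k+1}=\Gamma_{k-1}[b]-\Gamma_{k+1}[a]-4\langle Cq_k,\xi\rangle .
\]
We eliminate $q_k$ with \eqref{eq:weak} and split $I=C^2+D$. This yields
\begin{align*}
(2k+1)(\cE_k-\cE_{k+1})={}&2(k^2+k+1)\|C(a-b)\|^2+(k+2)(2k^2+k+1)D[a]\\
&-4(k+2)k^2\langle Da,b\rangle+k(k+1)(2k+1)D[b].
\end{align*}
The three terms containing $D$ have a nonnegative sum, because
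\[
(2k^2+k+1)(k+1)(2k+1)-4(k+2)k^3=7k^2+4k+1>0 .
\]
So $\cE_k$ is nonincreasing. Since $\cE_1=6\|q_1\|^2$ and $\|q_1\|\le\|v\|/2$, we obtain
\begin{equation}\label{eq:uniform}
\|w_k\|^2\le\cE_k\le\tfrac32\|v\|^2 .
\end{equation}

\noindent\textbf{Step 2: the series is parallel.} The bound $(k+1)\|q_k\|\le\|w_k\|+(k-1)\|q_{k-1}\|$ shows that the $q_k$ are bounded too. Hence $w(z)$ and
\[
n(z)\triangleq\sum_{k\ge1}k(k+1)z^{k-1}q_k
\]
are holomorphic on the unit disc $\mathbb D$, with values in the complexified space. The recurrence gives $Q_0(w_{k+1}+Cw_k)=0$ for $k\ge0$, and $kw_k=k(k+1)q_k+(k-1)kCq_{k-1}$ for $k\ge1$. Therefore
\[
Q_0(I+zC)w(z)=0,\qquad w'(z)=(I+zC)n(z).
\]
For real $z$ this says that $w(z)\in V(z)$ and $w'(z)\in(I+zC)V^\perp=V(z)^\perp$. Thus $w$ is parallel. It is unique because parallel fields have constant norm.

\medskip
\noindent\textbf{Step 3: square summability.} We claim that
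\begin{equation}\label{eq:sigma}
\Sigma\triangleq\sum_{k\ge1}\|q_k\|^2\lesssim\|v\|^2 .
\end{equation}
For $r\in(-1,1)$ let $\phi_r(\zeta)=(\zeta+r)/(1+r\zeta)$ and $C_r=(rI+C)(I+rC)^{-1}$. Then $C_r$ is self-adjoint, $\|C_r\|\le1$, and
\[
(1+r\zeta)\big(I+\phi_r(\zeta)C\big)=(I+rC)(I+\zeta C_r).
\]
Thus $w\circ\phi_r$ is parallel for the family $(I+\zeta C_r)^{-1}V(r)$, and its initial value has norm $\|v\|$. By Steps 1 and 2 applied to that family, its Taylor coefficients are bounded by $\sqrt{3/2}\,\|v\|$. With $d\sigma$ denoting area measure,
\begin{equation}\label{eq:beta}
\int_{\mathbb D}|\zeta|^{2k-2}(1-|\zeta|^2)^3\,d\sigma=\frac{6\pi}{k(k+1)(k+2)(k+3)} .
\end{equation}
Parseval's identity now gives $\int_{\mathbb D}\|(w\circ\phi_r)'\|^2(1-|\zeta|^2)^3d\sigma\lesssim\|v\|^2$. Substituting $z=\phi_r(\zeta)$, we get
\begin{equation}\label{eq:mobius}
\int_{\mathbb D}\|w'(z)\|^2(1-|z|^2)^3\,\frac{(1-r^2)^3}{|1-rz|^6}\,d\sigma(z)\lesssim\|v\|^2\qquad\text{for all }r\in(-1,1).
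\end{equation}

Next, for $z\in\mathbb D$,
\begin{equation}\label{eq:resolvent}
\|(I+zC)^{-1}\|^2\le\max_{\gamma\in[-1,1]}|1-\gamma z|^{-2}\lesssim\int_{-1}^1\frac{(1-r^2)^3}{|1-rz|^6}\,dr .
\end{equation}
The first inequality is the spectral theorem. For the second, we may assume $\gamma\ge0$ by symmetry. Put $\Delta=|1-\gamma z|\in(0,2)$. On the interval $\gamma-\Delta/4\le r\le\gamma-\Delta/8$ we have $1-r^2\ge\Delta/16$ and $|1-rz|\le2\Delta$. This interval alone contributes $\gtrsim\Delta^{-2}$.

Integrate \eqref{eq:mobius} in $r$, and use \eqref{eq:resolvent} together with $n=(I+zC)^{-1}w'$. The result is
\[
\int_{\mathbb D}\|n(z)\|^2(1-|z|^2)^3\,d\sigma\lesssim\|v\|^2 .
\]
By \eqref{eq:beta} the left side is $\asymp\Sigma$, which proves \eqref{eq:sigma}.

\medskip
\noindent\textbf{Step 4: decay.} Let $S=(I+C^2)/2$. For any vectors $a,b$,
\[
\langle a+C^2b,\,a-b\rangle=S[a]-S[b]+\tfrac12D[a-b]\ge S[a]-S[b].
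\]
Apply this with $a=(k+2)q_{k+1}$ and $b=(k-1)q_{k-1}$, take $\xi=a-b$ in \eqref{eq:weak}, and multiply by $k(k+1)/(2k+1)$. We obtain
\[
\lambda_{k+1}S[q_{k+1}]-\lambda'_{k-1}S[q_{k-1}]+\omega_{k+1}-\omega_k\le0,
\]
where
\[
\lambda_j=\frac{(j-1)j(j+1)^2}{2j-1},\qquad\lambda'_j=\frac{j^2(j+1)(j+2)}{2j+3},\qquad\omega_j=(j^3-j)\langle Cq_j,q_{j-1}\rangle .
\]
For all $j\ge0$,
\[
\lambda_j'-\lambda_j=\frac{3j(j+1)}{(2j-1)(2j+3)}\le2 .
\]
Hence $\cF_k\triangleq\lambda_kS[q_k]+\lambda_{k-1}S[q_{k-1}]+\omega_k$ satisfies $\cF_1=0$ and $\cF_{k+1}-\cF_k\le2\|q_{k-1}\|^2$. It follows that $\cF_k\le2\Sigma$.

We now compare $\cF_k$ with $\cE_k$. We have
\[
2\lambda_k=k(k+\tfrac34)^2+O(k),\qquad2\lambda_{k-1}=k(k-\tfrac34)^2+O(k),\qquad k^3-k=k(k+\tfrac34)(k-\tfrac34)+O(k).
\]
Put $s_k=\|q_k\|^2+\|q_{k-1}\|^2$, $a=(k+\frac34)q_k$ and $b=(k-\frac34)q_{k-1}$. Then
\[
\cF_k=\frac k2\big(S[a]+S[b]+2\langle Ca,b\rangle\big)+O(ks_k)=\frac k4\big(\|a+Cb\|^2+\|Ca+b\|^2\big)+O(ks_k).
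\]
With $x=q_k+Cq_{k-1}$ and $y=Cq_k+q_{k-1}$, this gives $k^2(\|x\|^2+\|y\|^2)\lesssim\Sigma/k+s_k$. Moreover,
\[
w_k=kx+q_k-Cq_{k-1},\qquad Dq_k=x-Cy,\qquad Dq_{k-1}=y-Cx .
\]
Inserting these into \eqref{eq:energy} and using Cauchy--Schwarz, we find
\[
\cE_k\lesssim k^2(\|x\|^2+\|y\|^2)+s_k\lesssim\Sigma/k+s_k .
\]
Finally, the energy is nonincreasing, so by \eqref{eq:sigma}
\[
\frac k2\|w_k\|^2\le\frac k2\,\cE_k\le\sum_{k/2\le j\le k}\cE_j\lesssim\Sigma\lesssim\|v\|^2 .\qedhere
\]
\end{proof}

\section{Proofs of the Remaining Results}\label{app:proofs}

We use twice the error recursion of \citet{saidi2026a}. Suppose each of $m$ consecutive steps maps tangent vectors to tangent vectors, and differs from exact transport by at most $\epsilon$ times the norm of its input. Exact transport is an isometry, so the errors satisfy $e_i\le e_{i-1}+\epsilon(\|v\|+e_{i-1})$. Hence
\begin{equation}\label{eq:accumulate}
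e_m\le\big((1+\epsilon)^m-1\big)\|v\|\le(e^{m\epsilon}-1)\|v\| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:flat}}\label{pf:flat}

The maps $F_t=\mathrm{id}+tb_0$ and $G_t=\mathrm{id}-tb_t$ are $(1+L)$-Lipschitz. By \eqref{eq:flow} and Brenier's theorem, there is a set $E$ of full $\nu$-measure on which $G_t\circ F_t=\mathrm{id}$ and $T=\nabla\varphi$ with $\varphi$ convex.

Both $\nu$ and $\nu_t$ are absolutely continuous. By the theorems of Lebesgue, Rademacher and Alexandrov, $\nu$-a.e.\ $x$ is therefore a density point of $E$ such that $b_0$ and $\nabla\varphi$ are differentiable at $x$ and $G_t$ is differentiable at $F_t(x)$. Differentiating the two identities at such a point gives
\[
B(x)=\nabla^2\varphi(x)\succeq0,\qquad\nabla G_t(F_t(x))\,A_t(x)=I .
\]
So $B$ is symmetric with $\|B\|\le1+L$. Taking $t=1$ gives $\|B^{-1}\|\le1+L$.

By mollification and cutoff, the gradient of a bounded Lipschitz function is tangent at any absolutely continuous measure. Let $f\in C_c^\infty(\R^d)$. Then $\nabla(f\circ F_t)=A_t(\nabla f\circ F_t)$ lies in $V_0$, so $A_tV_t\subset V_0$. Likewise $\nabla(f\circ G_t)\circ F_t=A_t^{-1}\nabla f$ lies in $V_t$, so $A_t^{-1}V_0\subset V_t$. This proves the formula for $V_t$. The formula for $V_t^\perp$ follows because $A_t$ is self-adjoint and invertible. \qed

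\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:restart}}\label{pf:main}

Viewed in $\cH$, the output satisfies
\[
(I+\rho C)\hat v_N=v+\sum_{k=1}^N\rho^k(w_k+Cw_{k-1})\in V_0,
\]
so $\hat v_N\in V_1$. By Theorem~\ref{thm:series},
\[
\PT_{\nu\to\mu}v-\hat v_N=\rho^{N+1}C(I+\rho C)^{-1}w_N+\sum_{k>N}\rho^kw_k .
\]
The right side has norm at most $\frac{2\rho^{N+1}}{1-\rho}\sup_{k\ge N}\|w_k\|$. Since $2\rho/(1-\rho)=\kappa-1$, the theorem follows.

For the corollary, let $\kappa(t)=(1-t+t\beta)/(1-t+t\alpha)$, which increases from $1$ to $\kappa$. For $s<t$, the segment from $\nu_s$ to $\nu_t$ is strongly regular, and its Brenier map has Jacobian $A_tA_s^{-1}$ in Lagrangian coordinates. The function $\lambda\mapsto(1-t+t\lambda)/(1-s+s\lambda)$ is increasing, so this segment has condition number $\kappa(t)/\kappa(s)$.

Choose $t_i$ with $\kappa(t_i)=\kappa^{i/m}$. Each segment then has condition number at most $2$. With $p=\lceil\log_3(3m/\varepsilon)\rceil$ projections, its relative error is at most $\sqrt{3/2}\;3^{-p}\le\varepsilon/(2m)$. By \eqref{eq:accumulate}, the total relative error is at most $e^{\varepsilon/2}-1\le\varepsilon$. \qed

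\subsection{Proof of Lemma~\ref{lem:time}}\label{pf:time}

Constants in this proof depend only on $M$ and $L$. If $M$ is compact, the rays have speed at most $\operatorname{diam}M$, so $\sup|b_s|\le(1+L)\operatorname{diam}M$.

\medskip
\noindent\textbf{Part (a).} Mollifying in charts gives smooth fields $b^n\to b_s$ uniformly, with $\nabla b^n$ bounded by a constant and $\nabla b^n\to\nabla b_s$ almost everywhere for the volume measure. Along a subsequence, $\nabla b^n$ converges weak-$*$ in $L^\infty(\nu_s)$ to some $H_s$. If $\nu_s$ is absolutely continuous, then $H_s=\nabla b_s$.

For $b\in T_yM$, let $X(y,b,h)$ and $Y(y,b,h)$ be the matrix solutions of the Jacobi equation along $h\mapsto\exp_y(hb)$, in a parallel frame, with initial data $(I,0)$ and $(0,I)$. They are smooth in all variables. On $\R^d$ they are $X=I$ and $Y=hI$. By definition,
\[
J_s(h)(y)=X(y,b_s(y),h)+Y(y,b_s(y),h)\,H_s(y).
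\]
Hence every $h$-derivative of $J_s(h)$ is bounded uniformly in $y$, $s$ and $|h|\le1$. Choose $h_0$ so that $\|J_s(h)-I\|\le1/4$ for all $s$ and all $|h|\le h_0$.

For $f\in C_c^\infty(M)$, the function $f\circ\exp(hb^n)$ is smooth and bounded with bounded gradient. Its gradient is therefore tangent at $\nu_s$. This gradient equals
\[
\big(X(\cdot,b^n,h)+Y(\cdot,b^n,h)\nabla b^n\big)^\top g^n,
\]
where $g^n(y)$ is $\nabla f(\exp_y(hb^n(y)))$ transported back to $y$. Every factor except $\nabla b^n$ converges uniformly. So these gradients converge weakly in $L^2(\nu_s)$ to $J_s(h)^\top g$, where $g\in V_{s+h}$ represents $\nabla f$. A closed subspace is weakly closed, and such $g$ are dense in $V_{s+h}$. We conclude that
\[
J_s(h)^\top V_{s+h}\subset V_s .
\]
The same argument from time $s+h$ gives $J_{s+h}(-h)^\top V_s\subset V_{s+h}$. The product $J_s(h)^\top J_{s+h}(-h)^\top$ thus maps $V_s$ into itself. It is within $9/16$ of the identity, so it maps $V_s$ onto itself. The displayed inclusion is therefore an equality.

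\medskip
\noindent\textbf{Part (b).} Put $U=J_s(h)^{-\top}$. Then $\|U-I\|\le1/3$ and $\|U^\top U-I\|\le7/9$. The orthogonal projection onto $UV_s$ is
\begin{equation}\label{eq:projformula}
P_{s+h}=UP_s\big(P_sU^\top UP_s+Q_s\big)^{-1}P_sU^\top,
\end{equation}
and the inverse has norm at most $9/2$. So $t\mapsto P_t$ is smooth in operator norm, and each of its derivatives is bounded by a constant. A parallel field satisfies $w'=(P_tw)'=P_t'w$. Differentiating this equation repeatedly proves (b).

\medskip
\noindent\textbf{Part (c).} Now $X$ and $Y$ are real analytic. They extend holomorphically in $h$ to a fixed disc, with bounds uniform over all $(y,b_s(y))$. This follows from compactness when $M$ is compact, and from the explicit formulas on $\R^d$. After shrinking the disc we have $\|J_s(h)-I\|\le1/4$ on it.

Read $\top$ as the complex-linear transpose. Then \eqref{eq:projformula} extends $P_{s+h}$ holomorphically to this disc, with norm at most $8$. On a smaller disc $|h|\le h_0$, the derivative $P'$ is bounded by Cauchy's estimate. The solution of $w'=P'w$ is therefore holomorphic there, with norm at most $K\|w(0)\|$ by Gr\"onwall's inequality. Cauchy's estimate gives $\|w^{(k)}(s)\|\le k!\,Kh_0^{-k}\|w(0)\|$ for all $k$ and $s$. \qed

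\subsection{Proof of Theorem~\ref{thm:manifold}}\label{pf:manifold}

Consider one step, starting at time $s$ from a unit tangent vector. Let $w$ be the parallel field through that vector, with Taylor coefficients $w_k$ at $s$. Rule \eqref{eq:jacobi} computes these exactly. For rule \eqref{eq:diff} we claim that
\begin{equation}\label{eq:differr}
\|\hat w_k-w_k\|\le6\Lambda_p\delta_k\qquad(1\le k\le p).
\end{equation}
Write $\delta=\delta_k$, $P=P_{s+\delta}$ and $Q=I-P$. By \eqref{eq:parallel},
\[
Qw(s+\delta)+\frac\delta kPw'(s+\delta)=0 .
\]
Replace $w$ by its Taylor polynomial of degree $k$. By Lemma~\ref{lem:time}, this changes $w(s+\delta)$ by at most $\Lambda_p\delta^{k+1}$ and $w'(s+\delta)$ by at most $(k+1)\Lambda_p\delta^k$. Dividing by $\delta^k$, we get
\[
\Big\|w_k+\sum_{j<k}\delta^{j-k}\Big(Q+\frac jkP\Big)w_j\Big\|\le3\Lambda_p\delta .
\]
The operators $Q+\frac jkP$ have norm at most one, $\hat w_0=w_0$, and $\delta_{k-i}=\delta^{3^i}$. By induction on $k$,
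\[
\|\hat w_k-w_k\|\le3\Lambda_p\delta+6\Lambda_p\sum_{i\ge1}\delta^{3^i-i}\le3\Lambda_p\delta+6\Lambda_p\frac{\delta^2}{1-\delta}\le6\Lambda_p\delta,
\]
where we used $3^i-i\ge i+1$ and $\delta\le1/3$. This proves \eqref{eq:differr}.

The coefficient errors sum to at most $9\Lambda_p\eta\le\Lambda_pm^{-(p+1)}$. The Taylor remainder over the step is also at most $\Lambda_pm^{-(p+1)}$. The final projection fixes $w(s+1/m)$ and is a contraction. With either rule, the relative error of a step is therefore at most
\[
\epsilon=2\Lambda_pm^{-(p+1)} .
\]
By \eqref{eq:accumulate}, the total relative error is at most $m\epsilon\,e^{m\epsilon}\le2\Lambda_pe^{2\Lambda_p}m^{-p}$. Since $m=N/(p+1)$, this is the first bound.

In the analytic case take $m=\lceil2/h_0\rceil$. Then $\epsilon\le2K\,2^{-(p+1)}=2K\,2^{-N/m}$, and the second bound holds with $K'=2Km\,e^{2Km}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

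\noindent\textbf{Reduction to rational approximation.} Choose finitely many planes from Section~\ref{sec:gauss}, with distinct angles $\theta_i$ and unit gradient fields $\xi_i$. Choose weights $m_i>0$ with sum one, and let $v=\sum_i\sqrt{m_i}\,\xi_i$. This is a polynomial gradient field of norm one.

Put $x=\cos^2\theta$. We say that a pair of functions $(f_1,f_2)$ of $x$ \emph{represents} the field whose component in the $i$th plane is $\sqrt{m_i}\,(f_1(x_i)\cos\theta_i,\,f_2(x_i)\sin\theta_i)$. The pair $(1,1)$ represents $v$, and $\chi(B)$ multiplies $f_1$ and $f_2$ by constants. With $a_\pm=(1\pm t\rho)^{-1}$, the projection $P_t$ acts by
\[
(f_1,f_2)\mapsto\frac{a_+xf_1+a_-(1-x)f_2}{\ell_t(x)}\,(a_+,a_-),\qquad\ell_t(x)=a_+^2x+a_-^2(1-x)>0 .
\]
By induction, every element of $\cK_N$ is represented by a pair
\begin{equation}\label{eq:rational}
(f_1,f_2)=\frac{(p_1,p_2)}{\ell_{t_1}\cdots\ell_{t_N}},\qquad p_1,p_2\text{ real polynomials of degree at most }N.
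\end{equation}
By \eqref{eq:gauss}, its squared error is $\sum_im_i\,e(\theta_i)^2$, where
\[
e(\theta)=\big|\tau(\theta)-(f_1\cos\theta,\,f_2\sin\theta)\big| .
\]

\noindent\textbf{Part (a).} Here $\ell_0=1$, so $f_1$ and $f_2$ are polynomials. Identify $\R^2$ with $\mathbb C$. Then $f_1\cos\theta+\mathrm if_2\sin\theta$ is a trigonometric polynomial of degree at most $2N+1$, while
\[
\tau(\theta)=e^{\mathrm i\theta}\,(1-\rho e^{-2\mathrm i\theta})^{1/2}\,(1-\rho e^{2\mathrm i\theta})^{-1/2}.
\]
Write $(1-y)^{-1/2}=\sum_j\gamma_jy^j$ and $(1-y)^{1/2}=\sum_j\gamma_j'y^j$. The numbers $\gamma_j=\binom{2j}j4^{-j}$ decrease, and $\gamma_j\ge1/(2\sqrt j)$ for $j\ge1$. Also $\gamma'_0=1$ and $\gamma_j'<0$ for $j\ge1$. So the Fourier coefficient of $\tau$ at frequency $2N+3$ is
\[
\sum_{j\ge0}\gamma_j'\,\gamma_{N+1+j}\,\rho^{N+1+2j}\ge\gamma_{N+1}\,\rho^{N+1}\sqrt{1-\rho^2}\ge\frac{\sqrt{1-\rho^2}}{2\sqrt{N+1}}\,\rho^{N+1}.
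\]
By Bessel's inequality, this bounds from below the root mean square of $e$ over $[0,2\pi]$. Since $e$ depends only on $\cos^2\theta$, the same holds over $[0,\pi/2]$.

It remains to pass to finitely many angles. For a probability measure $\pi_0$ on $[0,\pi/2]$, the minimum of $\int e^2d\pi_0$ over $(p_1,p_2)$ is a least squares problem in a fixed finite-dimensional space of continuous functions. Its Gram matrix is invertible at the uniform measure, so the minimum is continuous there under weak convergence. The available angles are dense. We may therefore choose $\sum_im_i\delta_{\theta_i}$ so close to uniform that the bound holds with $3$ in place of $2$.

\medskip
\noindent\textbf{Part (b).} Let $n=2N+2$ and $h=\log\kappa/(4n)$. The available values of $\log s(\theta)$ are dense in an interval of length $\log\kappa$. So we can choose $4n$ planes whose values $y_i=\log s(\theta_i)$ are at mutual distance at least $h$. Give them equal weights. This choice does not depend on the scheme.

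Take any pair as in \eqref{eq:rational}. Since $x$ is an affine function of $s^2$, we can write
\[
r\triangleq(1-\rho)xf_1+(1+\rho)(1-x)f_2=\frac{\mathsf p(s^2)}{\mathsf q(s^2)},\qquad\deg\mathsf p\le N+1,\quad\deg\mathsf q\le N,
\]
with $\mathsf q(s^2)>0$ on $[1-\rho,1+\rho]$. Pairing the error with the unit vector $\tau$ gives $e\ge|1-r/s|$.

The polynomial $Z(s)=s\,\mathsf q(s^2)-\mathsf p(s^2)$ has degree at most $n$. It is not zero, because its odd part is not. Let $\zeta$ run over its nonzero complex roots, with multiplicity. If $e\le1$, then $r\ge0$, and so
\[
e\ge\frac{|s-r|}{s+r}=\Big|\frac{Z(s)}{Z(-s)}\Big|=\prod_\zeta\Big|\frac{s-\zeta}{s+\zeta}\Big|\ge\prod_\zeta\frac{\big|s-|\zeta|\big|}{s+|\zeta|}.
\]
The last product is at most one, so it also bounds $e$ from below when $e>1$. In terms of the decreasing function $\psi(y)=\log\coth(y/2)$, we have shown that
\[
-\log e(\theta_i)\le\Psi_i\triangleq\sum_\zeta\psi\big(\big|y_i-\log|\zeta|\big|\big).
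\]
Discard every $i$ for which $|y_i-\log|\zeta||<h$ for some root. Each root removes at most two indices, so at least $2n$ remain. Summing over these and using $\int_0^\infty\psi=\pi^2/4$, we get
\[
\sum_i\Psi_i\le2n\sum_{k\ge1}\psi(kh)\le\frac{n\pi^2}{2h}.
\]
The $\Psi_i$ are nonnegative, so at least $n$ of the remaining indices have $\Psi_i\le\pi^2/(2h)$. These indices carry at least a quarter of the total weight. The error is therefore at least
\[
\frac12\,e^{-\pi^2/(2h)}=\frac12\exp\Big(-\frac{4\pi^2(N+1)}{\log\kappa}\Big),
\]
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:rough}}\label{pf:rough}

\noindent\textbf{Interior regularity.} The Brenier map is monotone on a set of full $\nu$-measure. For $x,y$ in this set, put $X=x-y$ and $Y=T(x)-T(y)$. Since $\langle X,Y\rangle\ge0$,
\[
|F_t(x)-F_t(y)|^2\ge(1-t)^2|X|^2+t^2|Y|^2,\qquad|Y-X|^2\le|X|^2+|Y|^2 .
\]
For $0<t<1$, the map $F_t$ thus has a Lipschitz left inverse, so $\nu_t$ is absolutely continuous. The velocity $b_t(F_t(x))=T(x)-x$ has Lipschitz constant at most $1/\min\{t,1-t\}$, and it extends to $\R^d$ by Kirszbraun's theorem.

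After rescaling time, the segment $[\varepsilon,1-\varepsilon]$ is therefore strongly regular with constant $1/\varepsilon$. Under the hypothesis of (b), the same inequalities show that $[\varepsilon,1]$ is strongly regular with constant $\sqrt{1+a^{-2}}/\varepsilon$. By Proposition~\ref{prop:flat} and Corollary~\ref{cor:restart}, relative error $\varepsilon$ on either segment costs $O(\log^2(1/\varepsilon))$ projections.

\medskip
\noindent\textbf{The endpoint limits.} A Lipschitz gradient field has a potential of at most quadratic growth. By mollification and cutoff, it is tangent at every measure in $\cP_2(\R^d)$. Write $v_t=v\circ F_t$ and $g_t=g\circ F_t$ for its representatives in $\cH$. Then
\[
\|v_t\|\le|v|_*,\qquad\|v_t-v_s\|\le|t-s|\,|v|_*,
\]
and likewise for $g$. On a strongly regular segment, every parallel field $w$ satisfies $\frac d{dt}\langle w,v_t\rangle=\langle w,\partial_tv_t\rangle$ for a.e.\ $t$, because $w'\perp V_t$. Integrating and taking the supremum over unit parallel fields gives
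\begin{equation}\label{eq:almost}
\|\PT_{s\to t}v_s-v_t\|\le|t-s|\,|v|_* .
\end{equation}
So $s\mapsto\PT_{s\to1/2}v_s$ is $|v|_*$-Lipschitz on $(0,1)$, and the limits $\mathcal I_0v$ and $\mathcal I_1g$ exist. Their norms are $\|v\|_{L^2(\nu)}$ and $\|g\|_{L^2(\mu)}$, so $\mathcal I_0$ and $\mathcal I_1$ extend by density to isometric embeddings. Moreover,
\begin{equation}\label{eq:trim}
\|\PT_{\varepsilon\to1/2}v_\varepsilon-\mathcal I_0v\|\le\varepsilon|v|_*,\qquad\|\PT_{1-\varepsilon\to1/2}g_{1-\varepsilon}-\mathcal I_1g\|\le\varepsilon|g|_* .
\end{equation}
If the geodesic is strongly regular up to an endpoint $i\in\{0,1\}$, then \eqref{eq:almost} holds up to that endpoint, and $\mathcal I_i=\PT_{i\to1/2}$. This justifies the definition in Section~\ref{sec:rough}.

\medskip
\noindent\textbf{Part (a).} Let $w=\PT_{\varepsilon\to1-\varepsilon}v_\varepsilon$, and compute $\hat w\in\cH$ with $\|\hat w-w\|\le\varepsilon|v|_*$. Return
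\[
\hat v=\Pi_\mu\big(y\mapsto\mathbb E_{x\sim\nu}[\,\hat w(x)\mid T(x)=y\,]\big),
\]
which costs one more projection. Since $g$ is tangent at $\mu$, we have $\langle\hat v,g\rangle_{L^2(\mu)}=\langle\hat w,g_1\rangle$. Replacing $\hat w$ by $w$, and then $g_1$ by $g_{1-\varepsilon}$, changes this number by at most $2\varepsilon|v|_*|g|_*$. Finally,
\[
\langle w,g_{1-\varepsilon}\rangle=\big\langle\PT_{\varepsilon\to1/2}v_\varepsilon,\ \PT_{1-\varepsilon\to1/2}g_{1-\varepsilon}\big\rangle .
\]
By \eqref{eq:trim}, this is within $2\varepsilon|v|_*|g|_*$ of $\langle\mathcal I_0v,\mathcal I_1g\rangle=\langle\PT_{\nu\to\mu}v,g\rangle_{L^2(\mu)}$.

\medskip
\noindent\textbf{Part (b).} Here $\mathcal I_1=\PT_{1\to1/2}$ is unitary, so $\PT_{\nu\to\mu}=\PT_{1/2\to1}\mathcal I_0$. By \eqref{eq:trim}, $\PT_{\varepsilon\to1}v_\varepsilon$ is within $\varepsilon|v|_*$ of $\PT_{\nu\to\mu}v$. Computing it to accuracy $\varepsilon|v|_*$ gives the claim. \qed

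\end{document}
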